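\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{myrem}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{The minimax rate for uniform estimation of semi-Markov failure intensities from multiple trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to absolute constants, the minimax risk in the maximum norm for the discrete-time intensity of the hitting time of a homogeneous finite-state semi-Markov system. The data are $L$ independent trajectories, completely observed up to a horizon $M\geq2$, and the system has at most $d$ failure states. If $k_M$ is the largest integer with $k_M!\leq M$, the risk has order $\min\{1,\sqrt{\kappa/L}\}$, where
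\[
\kappa=k_M\log\bigl(1+\min\{d,k_M^2\}/k_M\bigr).
\]
This holds for all $L$, $M$ and $d$, without exposure or mixing conditions and for any number of operational states. The effective dimension $\kappa$ is linear in $d$ up to $d\asymp\log M/\log\log M$, then grows logarithmically, and finally saturates at $\log M$. The transition is arithmetic. The lower bound uses cycles of coprime lengths, and a periodic approximation valid for every kernel shows that no system is substantially harder. We deduce the optimal order of the maximal width of simultaneous confidence envelopes and a bound on the Gaussian limit of the plug-in estimator.
\end{abstract}

\section{Introduction}
\label{S:intro}

Semi-Markov chains describe repairable systems whose operating and repair times have arbitrary distributions; see \citet{BL08}. A basic indicator for such a system is the discrete-time intensity of the hitting time (DTIHT), the probability $r(m)$ of a transition from an operational state to a failure state at time $m$ \citep{VL15}. It is usually reported as a whole sequence, so that its estimation error has to be controlled at all times together.

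Nonparametric inference from several censored trajectories was developed by \citet{Gill80} and \citet{TL11}. For $L$ trajectories observed up to a fixed horizon $M$, \citet{THV26} prove a joint Gaussian limit for the plug-in estimator of $(r(1),\ldots,r(M))$ and derive simultaneous confidence envelopes, using the matrix calculus of \citet{GTV26}. They assume positive exposure of the required transition rows, keep the model fixed as $L\to\infty$, and leave the case of a growing horizon open. We ask how accurate any estimator or envelope for this sequence can be when the sample size, the horizon and the size of the system all vary.

Related finite-sample results concern other targets. \citet{WK21} and \citet{BKW26} estimate a transition matrix from one trajectory. Uniform estimation of many Bernoulli means is studied by \citet{CK23} and \citet{DDH25}, without renewal structure. In reinforcement learning, \citet{LWY21}, \citet{ZJD22} and \citet{ZZFD26} obtain horizon-free guarantees for a bounded total reward. Their value functions are monotone in time, whereas a DTIHT may oscillate indefinitely. For the present problem, the observed failure frequencies give the bound $C\sqrt{\log M/L}$. Their error does depend on the horizon: for a sequence of independent fair up and down states, it tends to $3/4$ as $M\to\infty$ with $L$ fixed.

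Let $d$ bound the number of failure states, and put
\begin{equation}
\label{eq:kappa}
k_M=\max\{k:k!\leq M\},
\qquad
\kappa=\kappa(d,M)=k_M\log\left(1+\frac{\min\{d,k_M^2\}}{k_M}\right).
\end{equation}
We prove that, for completely observed homogeneous systems, the minimax value of $\EE\max_{m\leq M}|\widehat r(m)-r(m)|$ has order $\min\{1,\sqrt{\kappa/L}\}$. Since $k_M\log k_M\asymp\log M$,
\begin{equation*}
\kappa\asymp
\begin{cases}
d, & d\leq k_M,\\
k_M\log(2d/k_M), & k_M<d\leq k_M^{3/2},\\
\log M, & d>k_M^{3/2}.
\end{cases}
\end{equation*}
In particular, the natural guess $\min\{d,\log M\}$ is incorrect. For $d\asymp\log M$ it is too large by a factor of order $\log\log M/\log\log\log M$.

The proof has three parts. First, we construct systems in which only the first transition is unknown, but whose DTIHT records the probability of every event in a sample space of order $\kappa$ points. This gives the lower bound. Coprime cycles are familiar from unary automata \citep{Chrobak86}, and the order $\log M/\log\log M$ occurs in the Vapnik--Chervonenkis (VC) dimension of integer lattices \citep{HSW92}. Second, we attain $C\sqrt{d/L}$ at every horizon, by a procedure that turns any estimator into one with a smaller error constant. Third, for $d>k_M$ we attain $C\sqrt{\kappa/L}$ with an explicit unbiased estimator. Its analysis shows that an arbitrary kernel behaves, on a moderate number of time intervals, like a family of cycles.

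Section~\ref{S:framework} sets out the model. Section~\ref{S:lower} gives the lower bound, and Sections~\ref{S:few} and~\ref{S:many} give the two upper bounds. Section~\ref{S:inference} combines them and treats simultaneous inference. Section~\ref{S:conclusion} discusses the scope of the results.

\section{Framework and notation}
\label{S:framework}

This section defines the risk and reduces each trajectory to its list of failures. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{Observation scheme and minimax risk}

Let $(Z_m)_{m\geq0}$ be a homogeneous semi-Markov chain that starts at a jump time. Its finite state space is divided into known sets $\mathrm U$ and $\mathrm D$ of operational and failure states. The DTIHT is
\begin{equation*}
r(m)=\PP(Z_{m-1}\in\mathrm U,\ Z_m\in\mathrm D),
\qquad 1\leq m\leq M.
\end{equation*}
We observe $L$ independent copies of $(Z_0,\ldots,Z_M)$, where $M\geq2$. Let $\mathcal S_d$ be the class of all such systems with $\mathrm D\subset\{1,\ldots,d\}$. The initial law, the kernel and the size of $\mathrm U$ are unrestricted. Define
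\begin{equation*}
\mathcal R(L,M,d)=\inf_{\widehat r}\sup_{\mathcal S_d}\EE\|\widehat r-r\|_\infty,
\qquad
\rho=\min\{1,\sqrt{\kappa/L}\}.
\end{equation*}
Estimators may be randomized. By Jensen's inequality this does not change $\mathcal R$.

\subsection{The failure chain}

\begin{defn}
A \emph{node} is a pair $(j,t)\in\{1,\ldots,d\}\times\{0,\ldots,M\}$. A \emph{failure chain} is specified by a subprobability $\nu$ on the nodes and subprobabilities $q_1,\ldots,q_d$ on $\{1,\ldots,d\}\times\{1,2,\ldots\}$. Its path starts at a node drawn from $\nu$, and is empty with the missing probability. From $(i,t)$ it steps to $(j,t+x)$ with probability $q_i(j,x)$. It ends when the missing mass is drawn or the step goes beyond $M$. Its intensity $r(m)$, $0\leq m\leq M$, is the probability of a node at time $m$.
\end{defn}

For a system in $\mathcal S_d$, record the state entered and the time at each transition from $\mathrm U$ to $\mathrm D$. By the Markov renewal property, this observed list is a path of a failure chain whose intensity is the DTIHT. The upper bounds will be proved for all failure chains.

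Let $h_{ij}(x)$ be the probability that a path from $(i,0)$ visits $(j,x)$, and put
\begin{equation*}
u_j(x)=h_{jj}(x),
\qquad
V_j(x)=\sum_{y=0}^{x}u_j(y).
\end{equation*}
Conditioning on the first visit shows that an interval of $x+1$ points contains, on average, at most $V_j(x)$ visits to $j$.

\begin{lemma}
\label{lem:count}
Let $N$ count the visits to $j$ in $[t,t+x]\subset[0,M]$ of a path from $(j,t)$. Then $\PP\{N\leq yV_j(x)\}\leq y$ for $y>0$.
\end{lemma}

\begin{proof}
For an integer $n\geq1$, the renewal property gives $\PP(N>in)\leq\PP(N>n)^i$. Hence $V_j(x)\PP(N\leq n)\leq n$. Take $n=\lfloor yV_j(x)\rfloor$; the case $n=0$ is trivial.
\end{proof}

\subsection{Maximal inequalities}

Let $\PP_L$ be the empirical measure of $L$ independent observations with law $\PP$. For a finite class $\mathcal F$ of $[0,1]$-valued functions, write $e(\mathcal F)=\EE\max_{f\in\mathcal F}|(\PP_L-\PP)f|$. We use three standard bounds \citep{VW96,BLM13}. For indicators of a class of VC dimension at most $v$,
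\begin{equation}
\label{eq:VC}
e(\mathcal F)\leq C\sqrt{v/L}.
\end{equation}
If $\mathcal N(\delta)$ is the covering number of $\mathcal F$ at radius $\delta$ in $L^2(\PP_L)$, then
\begin{equation}
\label{eq:Dudley}
e(\mathcal F)\leq\frac{C}{\sqrt L}\,\EE\int_0^1\sqrt{\log\{2\mathcal N(\delta)\}}\,d\delta.
\end{equation}
Finally, the bounded-differences inequality gives
\begin{equation}
\label{eq:union}
e(\mathcal F_1\cup\cdots\cup\mathcal F_J)\leq\max_i e(\mathcal F_i)+\sqrt{\log J/(2L)}.
\end{equation}
In particular, $e(\mathcal F)\leq C\sqrt{\log(2|\mathcal F|)/L}$.

\section{A lower bound from coprime cycles}
\label{S:lower}

The systems below leave their initial state once and then follow a known deterministic cycle. Different cycles come into phase in every possible combination before the horizon.

\begin{proposition}
\label{prop:cycles}
There are $n\geq c\kappa$ and deterministic trajectories indexed by $(i,\sigma)\in\{1,\ldots,n\}\times\{-1,1\}$ with the following properties. Every mixture of them is a system in $\mathcal S_d$ with at most $d+1$ operational states. For every $\theta\in\{-1,1\}^n$, there is a time $m_\theta\leq M$ at which exactly the trajectories $(i,\theta_i)$ have a failure.
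\end{proposition}

\begin{proof}
Suppose that $k_M\geq10$. Put $k=\min\{d,\lfloor k_M/10\rfloor\}$, and let $b\geq1$ be the largest integer with
\begin{equation*}
b2^{b-1}\leq y:=\min\{d/k,\ k_M/2\}.
\end{equation*}
Then $kb\geq c\kappa$. Indeed, if $k=d$, this follows from $\kappa\leq d$. Otherwise $k\geq k_M/20$, $b\geq c\log(1+y)$ and $y\geq\min\{d,k_M^2\}/(2k_M)$.

Let $p_1,\ldots,p_k$ be the first $k$ primes above $k_M$. They are among the first $2k_M$ primes, and are therefore at most $(2k_M)^2$. Thus
\begin{equation}
\label{eq:primes}
2p_1\cdots p_k\leq2(2k_M)^{k_M/5}\leq k_M^{k_M/2}\leq k_M!\leq M.
\end{equation}
Concatenate all binary words of length $b$. The result has length $b2^b\leq k_M$ and contains $b2^{b-1}$ ones. For $a\leq k$, pad it with zeros to length $p_a$ and extend it to a periodic function $\phi_a$ on $\mathbb Z$.

Introduce a failure state $(a,x)$ for each $x\in\mathbb Z/p_a\mathbb Z$ with $\phi_a(x)=1$. There are $kb2^{b-1}\leq d$ such states. If the next one of $\phi_a$ is at $x+g$, the system spends one time unit in $(a,x)$, spends $2g-1$ units in an operational state attached to $(a,x)$, and enters $(a,x+g)$. For $a\leq k$ and $s\leq b$, let trajectory $(a,s)$ enter the failure state $(a,m+s)$ at time $2m$ for every $m\geq1$ with $\phi_a(m+s)=1$. Before its first failure it stays in a common initial operational state. Any mixture is obtained by choosing the kernel of that state.

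For each $A\subset\{1,\ldots,k\}\times\{1,\ldots,b\}$, the Chinese remainder theorem gives $1\leq m\leq p_1\cdots p_k$ with $\phi_a(m+s)=\ind_A(a,s)$ for all $(a,s)$. By \eqref{eq:primes}, $2m\leq M$. If $kb\geq2$, it suffices to form $n=\lfloor kb/2\rfloor$ pairs of trajectories.

If $k_M<10$ or $kb=1$, then $\kappa\leq C$. Take $n=1$, one cycle of length $M$, and a first failure at time $1$ or $2$.
\end{proof}

\begin{theorem}
\label{thm:lower}
For all $L,d\geq1$, $M\geq2$ and every estimator $\widehat r$, there is a system in $\mathcal S_d$, with at most $2d+1$ states, for which
\begin{equation*}
\PP(\|\widehat r-r\|_\infty\geq c\rho)\geq1/3.
\end{equation*}
\end{theorem}

\begin{proof}
We use Assouad's argument; see \citet{Tsy09}. Put $\delta=\min\{1,\sqrt{n/L}\}/13$ and give trajectory $(i,\sigma)$ the weight $(1+\sigma\theta_i\delta)/(2n)$. Let $r_\theta$ be the resulting DTIHT and $H$ the Hamming distance. Evaluation at $m_\theta$ gives
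\begin{equation*}
\|r_\theta-r_{\theta'}\|_\infty\geq\delta H(\theta,\theta')/n.
\end{equation*}
If $H(\theta,\theta')=1$, the Kullback--Leibler divergence between the laws of the samples is at most
\begin{equation*}
\frac{L\delta}{n}\log\frac{1+\delta}{1-\delta}\leq\frac{3L\delta^2}{n}.
\end{equation*}
By Pinsker's inequality, their total variation distance is at most $1/10$. Let $r_{\widehat\theta}$ be closest to $\widehat r$, and let $\theta$ be uniform. Each coordinate of $\widehat\theta$ is wrong with probability at least $0.45$. As $H\leq n$, the event $H(\widehat\theta,\theta)\geq n/10$ has probability at least $1/3$. On this event $\|\widehat r-r_\theta\|_\infty\geq\delta/20\geq c\rho$.
\end{proof}

\section{Estimation with few failure states}
\label{S:few}

This section proves the bound $C\sqrt{d/L}$. We divide time into cells and estimate the entrance law of each cell empirically. Since the kernel is the same at all times, the observed steps then suffice to simulate many more than $L$ paths inside each cell.

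\subsection{Error due to the initial law}

\begin{lemma}
\label{lem:initial}
Let $h(z,m)$ be the intensity of a failure chain started at the node $z$. Let $\widehat\nu(z)$ be the proportion of $L$ independent paths whose first node is $z$. Then
\begin{equation*}
\EE\max_m\Bigl|\sum_z\{\widehat\nu(z)-\nu(z)\}h(z,m)\Bigr|\leq C\sqrt{d/L}.
\end{equation*}
\end{lemma}

\begin{proof}
Independently of the data, let every node choose a successor, or none, according to $q$. This defines a forest in which the path from each node has the correct law. Let $A_m$ be the set of nodes whose path has a node at time $m$, so that $h(z,m)=\PP(z\in A_m)$. The set $A_m$ is the union of the subtrees rooted at $(1,m),\ldots,(d,m)$. In a depth-first ordering of the forest, every subtree is an interval. Given the forest, the class $\{A_m\}$ therefore has VC dimension at most $2d$. Apply Jensen's inequality and \eqref{eq:VC}.
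\end{proof}

\subsection{Reduction of the error constant}

Fix $d$ and $M$. Call $K\geq1$ \emph{attainable} if, for every $L$, some estimator satisfies $\PP(\|\widehat r-r\|_\infty>K/\sqrt L)\leq1/4$ for all failure chains. The empirical frequencies show that $C\sqrt{\log M}$ is attainable.

\begin{lemma}
\label{lem:boost}
Let $K$ be attainable, $p>0$ and $0<\gamma\leq1/4$. For every $L$, some estimator has error at most $CK\sqrt{p\log(1/\gamma)/L}$ with probability at least $1-\gamma$, for all failure chains whose initial law has mass at most $p$.
\end{lemma}

\begin{proof}
Put $\lambda=\log(1/\gamma)$. If $Lp\leq\lambda$, use the zero estimator. Otherwise let $N$ count the nonempty paths. Bernstein's inequality gives $|N-\EE N|\leq C\sqrt{Lp\lambda}$, and hence $N\leq CLp$, with probability at least $1-\gamma/2$. Given $N$, the nonempty paths form a sample from the chain with normalized initial law. Split them into $\lceil C\lambda\rceil$ groups, estimate in each group, and take the coordinatewise median. Its error is at most $CK\sqrt{\lambda/N}$ with probability at least $1-\gamma/2$. If there are too few paths to form the groups, zero satisfies the same bound. Multiply the estimate by $N/L$.
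\end{proof}

In the next proof, the remainder of a path that reaches a new state is reserved for sampling that state. A related device is used for exploration by \citet{ZJD22} and \citet{ZZFD26}.

\begin{proposition}
\label{prop:contract}
There are absolute constants $d_0$ and $C_0$ such that, for $d\geq d_0$, if $K$ is attainable, then so is $K/2+C_0\sqrt d$.
\end{proposition}

\begin{proof}
Let $a\in(0,1)$ be a small constant, chosen at the end. The constants $C$ do not depend on $a$, and $o(1)$ refers to $d\to\infty$ with $a$ fixed, uniformly in everything else. Form three samples of size $n=\lfloor L/3\rfloor$. We may assume $n\geq2d/a^2$, since otherwise the zero estimator has error at most $Ca^{-1}\sqrt{d/L}$.

\smallskip
\emph{Step 1: collecting steps.} Put $k=\lfloor an/(2d)\rfloor\geq an/(4d)$. Reveal the nodes of the first sample chronologically, breaking ties by the index of the path. When an unassigned path visits a state $j$ that has fewer than $k+1$ assigned paths, assign it to $j$ and stop revealing it. Call $j$ \emph{served} if it receives $k+1$ paths, and let $t_j$ be the time of the last assignment. Otherwise put $t_j=M+1$. Call a node $(j,t)$ \emph{early} if $t<t_j$.

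A path that is never assigned has no early node, and at most $an$ paths are assigned. Having an early node means that the vector of first visit times lies outside an orthant of $\mathbb R^d$. These events have VC dimension at most $d$. By \eqref{eq:VC} and Markov's inequality, with probability at least $0.99$ the $t_j$ are such that
\begin{equation}
\label{eq:early}
\PP(\text{a new path has an early node})\leq Ca.
\end{equation}

Given the revealed record, the continuations of the assigned paths are independent paths from their assignment nodes. For served $j$, put $x_j=\lfloor(M-t_j)/2\rfloor$ and $v_j=V_j(x_j)$. For a path assigned to $j$ at time $t$, consider its visits to $j$ in $[t,t+x_j]$. Let $N_j$ be their number for the first assigned path. For the other $k$ paths, list the steps that follow these visits, writing ``stop'' when there is no step of length at most $x_j$. The list is observed, because $t_j+2x_j\leq M$.

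The continuations can be generated by reading these steps successively from an infinite independent sequence with law $q_j$. Thus the list for $j$ is an initial segment of an infinite list of independent truncated $q_j$-steps. The infinite lists are independent of each other and of all the $N_j$. By Lemma~\ref{lem:count} and Markov's inequality, with probability at least $1-4/d$, every served $j$ satisfies
\begin{equation}
\label{eq:supply}
d^{-2}v_j\leq N_j\leq d^2v_j,
\qquad
\text{length of the observed list}\geq\frac{kv_j}{2d^2}\geq\frac{anv_j}{8d^3}.
\end{equation}

\smallskip
\emph{Step 2: choosing cells.} In the second and third samples, mark each non-early node $(j,t)$ independently with probability $\theta_j=\min\{1,d^9/N_j\}$. The interval $[t_j,M]$ has at most $2(x_j+1)$ points. Under \eqref{eq:supply}, the mean number of marks in a path is therefore at most $\sum_j2v_j\theta_j\leq2d^{12}$.

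Take $d$ paths of the second sample. Their marked times, together with $t_j$ and $t_j+x_j$ for served $j$, are the \emph{cut points}. The \emph{cells} are the maximal intervals without cut points. With probability $1-o(1)$ there are at most $d^{15}$ cut points and cells. In a cell $I$, either all nodes of state $j$ are early or none is. In the latter case $I$ has diameter at most $x_j$.

Let $\pi(I)$ be the probability that a new path has a mark in $I$. We claim that, with probability $1-o(1)$,
\begin{equation}
\label{eq:cells}
\pi(I)\leq3d^{-1/2}\qquad\text{for every cell }I.
\end{equation}
Scanning from the left, divide time into minimal intervals with $\pi\geq d^{-1/2}$ and a remainder with $\pi<d^{-1/2}$. Let $\mathcal J$ consist of these minimal intervals and of all singletons with $\pi\geq d^{-1/2}$. Then $|\mathcal J|\leq4d^{13}$, and each member is free of cut points with probability at most $e^{-\sqrt d}$. An interval containing no member of $\mathcal J$ is covered by three sets with $\pi<d^{-1/2}$: a minimal interval without its last point, that last point if it is needed, and either a proper initial part of the next minimal interval or the remainder. This proves \eqref{eq:cells}.

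\smallskip
\emph{Step 3: rare parts of a path.} Condition on the assignment record, the $N_j$ and the marked second sample. We split the intensity according to three types of nodes, and estimate each part using the third sample.

Type 1 consists of the first early node and all later nodes. They form a failure chain with kernel $q$. By \eqref{eq:early} and Lemma~\ref{lem:boost}, their intensity can be estimated within $CK\sqrt{a/n}$ with probability $0.99$. At the cut points, estimate the intensity of all other nodes by its empirical frequency. The maximal error is at most $C\sqrt{\log d/n}$ with probability $0.99$.

Now consider the nodes in a cell $I$ that are not of type 1. The first marked one and its successors are of type 2, and the others are of type 3. Translate time so that $I$ ends at $M$. The nodes of type 2 then form a failure chain, whose kernel is $q$ with the steps into early states deleted. By \eqref{eq:cells} and Lemma~\ref{lem:boost} with $\gamma=d^{-16}$, their intensities can be estimated in all cells within $CKd^{-1/4}\sqrt{\log d/n}$, with probability $1-o(1)$.

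\smallskip
\emph{Step 4: simulating the remaining part.} The nodes of type 3 in $I$ also form a failure chain. Call its initial law $\nu_I$. Its kernel $q^I_i(j,x)$ equals $(1-\theta_j)q_i(j,x)$ if $j$ is not early in $I$, and zero otherwise. Replace $\nu_I$ by its empirical version $\widehat\nu_I$. By Lemma~\ref{lem:initial} and \eqref{eq:union}, with probability $0.99$ this changes the intensities in all cells by at most $C\sqrt{d/n}$.

We simulate $dn$ paths from $(\widehat\nu_I,q^I)$. For each simulated path and each served $j$ with $\theta_j<1$, draw a sequence of Bernoulli$(\theta_j)$ coins. If the first success has index $\Gamma$, reserve for that path the next $\Gamma$ entries of the infinite list for $j$. The path starts from a draw of $\widehat\nu_I$ and moves by its reserved entries. At each subsequent arrival in $j$ it uses the next coin, and a success ends it before that node. It also ends before a node that is early, lies outside $I$ or has $\theta_j=1$, and when it reads ``stop''. Thus it never needs more than $\Gamma$ entries. Truncation has no effect, since a step longer than $x_j$ leaves $I$.

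The same coins and entries are used in all cells. Within each cell, given the third sample as well, the simulated paths are independent with the required law. Lemma~\ref{lem:boost} and a union bound give an error of at most $CK\sqrt{\log d/(dn)}$ in all cells, with probability $1-o(1)$. The mean number of entries reserved for $j$ is
\begin{equation*}
dn/\theta_j=nN_j/d^8\leq nv_j/d^6.
\end{equation*}
By \eqref{eq:supply} and Markov's inequality, all reserved entries belong to the observed lists with probability $1-o(1)$. If they do not, output zero.

Adding the parts gives, with probability at least $0.96-o(1)$, an error of at most
\begin{equation*}
\frac{C\sqrt d+CK\bigl(\sqrt a+d^{-1/4}\sqrt{\log d}\bigr)}{\sqrt L}.
\end{equation*}
Choose $a$ small and then $d_0$ large.
\end{proof}

\begin{theorem}
\label{thm:few}
For all $L$, $M$ and $d$, some estimator satisfies $\EE\|\widehat r-r\|_\infty\leq C\sqrt{d/L}$ for every failure chain.
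\end{theorem}

\begin{proof}
By adding unused states, assume $d\geq d_0$. Starting from any attainable constant, finitely many applications of Proposition~\ref{prop:contract} show that $2C_0\sqrt d+1$ is attainable. To pass to expectations, we intersect confidence sets as in \citet{DLLO16}. For $i\geq2$, Lemma~\ref{lem:boost} gives a ball $\mathcal B_i$ of radius $C\sqrt{di/L}$ that misses $r$ with probability at most $2^{-i}$. For large $i$ it may be taken to contain the unit cube. Choose a point of $\bigcap_{i'\geq i}\mathcal B_{i'}$ for the smallest $i$ that makes this set nonempty. For every $i$, its error is at most $2C\sqrt{di/L}$ with probability at least $1-2^{1-i}$. Integration completes the proof.
\end{proof}

\section{Estimation with many failure states}
\label{S:many}

For $d>k_M$, both $d$ and $\log M$ can be of larger order than $\kappa$. We now smooth each path separately, show that the smoothed paths are nearly periodic, and count the combinations of phases that can occur before $M$.

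\subsection{The rearrangement estimator}

Let $\cG$ be generated by the first node of a path and the multiset of its steps $(i,j,x)$. These determine the last node, and hence the probability of the path. Given $\cG$, the path is therefore uniform among all paths with the same first node and steps. Consequently,
\begin{equation*}
G_j(m)=\PP\{\text{the path visits }(j,m)\mid\cG\},
\qquad
G(m)=\sum_{j=1}^dG_j(m)\in[0,1]
\end{equation*}
are functions of the path that do not involve $(\nu,q)$. Define the unbiased estimator
\begin{equation*}
\widetilde r(m)=\PP_L\,G(m).
\end{equation*}
Averaging over rearrangements was used for the renewal function by \citet{Frees86}, and the exchange of loops below is the block switching of \citet{DF80}. We write $\|Y\|_1=\EE|Y|$.

\begin{lemma}
\label{lem:shift}
For $0<\eta<1$, the set $\{0,\ldots,M\}$ can be divided into at most $Cd\eta^{-8}\log^2M$ intervals such that, for all $j$ and all $m<m'$ in the same interval,
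\begin{equation*}
u_j(m'-m)\,\|G_j(m')-G_j(m)\|_1\leq\eta.
\end{equation*}
\end{lemma}

\begin{proof}
Put $B=\lceil100\eta^{-2}\rceil$. Let $N_j^-(t)$ and $N_j^+(t)$ count the visits to $j$ in $[0,t]$ and $[t,M]$. Give a visited node $(j,t)$ the weight $1/N_j^-(t)+1/N_j^+(t)$. A path has total weight at most $Cd\log M$. Hence time can be divided into at most $CdB^4\log M$ parts, each a singleton or an interval of mean weight at most $B^{-4}$. Subdivide each interval by repeatedly removing the first half, rounded up, of what remains. This gives the stated number of intervals. If $m$ and $m'=m+\Delta$ lie in one of them, then $[m,m'+\Delta]$ is contained in $[0,M]$ and has mean weight at most $B^{-4}$.

Let $\cT$ be the set of visit times of $j$, and let $V=V_j(\Delta)$. We first show that
\begin{equation}
\label{eq:manyvisits}
\PP\{m\in\cT,\ N_j^+(m)\leq B^2V\}\leq3/B,
\qquad
\PP\{m'\in\cT,\ N_j^-(m')\leq B^2V\}\leq3/B.
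\end{equation}
Take $t=m$ or $t=m'$, respectively. After a visit at $t$, the number $Y$ of visits in $[t,t+\Delta]$ exceeds $V/B$ except with probability $1/B$, by Lemma~\ref{lem:count}. On the event considered, these visits then have weight at least $Y/(B^2V+Y)\geq1/(2B^3)$. Markov's inequality gives \eqref{eq:manyvisits}.

After a visit to $j$, the excursions from $j$ are independent and identically distributed. Extend them to an infinite sequence, allowing infinite durations. Group them into blocks, closing a block as soon as its duration is at least $\Delta$. The blocks are independent and contain at most $V$ excursions on average. Each has duration exactly $\Delta$ with probability $u_j(\Delta)$.

Start the blocks at $m$. Let $\xi_b$ indicate that block $b$ has duration $\Delta$, and let $\bar\xi$ be the average of $\xi_1,\ldots,\xi_B$. Let $F$ be the event that $m\in\cT$ and the first $B$ blocks end by time $M$. These blocks contain more than $B^2V$ excursions with probability at most $1/B$, so \eqref{eq:manyvisits} gives $\PP(m\in\cT,F^c)\leq4/B$. Permuting the blocks preserves $F$, the first node and the multiset of steps. Hence $\EE(\ind_F\xi_1\mid\cG)=\EE(\ind_F\bar\xi\mid\cG)$. With $J=\PP(m,m'\in\cT\mid\cG)$, it follows that
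\begin{equation*}
\|J-u_j(\Delta)G_j(m)\|_1
\leq\EE\bigl\{\ind_{\{m\in\cT\}}|\bar\xi-u_j(\Delta)|\bigr\}+4/B
\leq5B^{-1/2}.
\end{equation*}

Now let $\tau=\min\cT$. Exchanging the loops over $[\tau,m]$ and $[m,m']$ shows that
\begin{equation*}
J=\PP(\tau\leq m,\ \tau+\Delta\in\cT,\ m'\in\cT\mid\cG).
\end{equation*}
Start the blocks at $\tau$, and let $F'$ be the event that $m'\in\cT$ and the first $B$ blocks end by time $m'$. Again $\PP(m'\in\cT,F'^c)\leq4/B$, and $F'$ is invariant under permutations of the blocks. On $F'$, the indicator of the last displayed event is $\xi_1$. The same calculation gives $\|J-u_j(\Delta)G_j(m')\|_1\leq5B^{-1/2}$. The triangle inequality completes the proof.
\end{proof}

\subsection{Periodic approximation}

The renewal theorem of \citet{EFP49} makes each sequence $u_j$ asymptotically periodic. The next result is a finite-horizon substitute that is uniform over all kernels. Property (c) reflects the fact that states with different periods cannot share a cycle.

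\begin{proposition}
\label{prop:periodic}
Let $d\geq2$. For every failure chain, $\{0,\ldots,M\}$ can be divided into at most $\exp(C\sqrt d\log d)\log^2M$ intervals $I$ with the following structure. There are a set $I_0\subset I$ of at most $Cd^{10}$ times and disjoint sets of states $D_1,D_2$. Each $j\in D_1\cup D_2$ has a modulus $g_j$, a family $\mathcal A_j$ of fewer than $16d^4$ residue classes modulo $g_j$ in $I$, and $[0,1]$-valued functions $F_{j,A}$ of the path, $A\in\mathcal A_j$, such that:
\begin{enumerate}
\item[(a)] for $m\in I\setminus I_0$, $\ \bigl\|G(m)-\sum_j\sum_{A\in\mathcal A_j}\ind_A(m)F_{j,A}\bigr\|_1\leq2d^{-3}$;
\item[(b)] $|D_2|\leq C\sqrt d\log d$;
\item[(c)] $\sum_{j\in S}\sum_{A\in\mathcal A_j}\EE F_{j,A}\leq8$ whenever the states of $S\subset D_1$ have distinct moduli.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $\varepsilon=d^{-4}$, $n=4d^4$, $\beta=n^{-7}$ and $Q=\lceil\sqrt d\rceil$. Apply Lemma~\ref{lem:shift} with $\eta=\beta^{Q+2}$, and fix an interval $I$ with $\ell$ points. Write $\psi_j(m)=\EE G_j(m)$, and call $m\in I$ \emph{heavy} for $j$ if $\psi_j(m)\geq2\varepsilon$. For $0\leq v\leq Q$, define the increasing sets
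\begin{equation*}
\Lambda_j^v=\Bigl\{\Delta:\ 1\leq\Delta\leq\frac{(Q+v)\ell}{4Q},\ u_j(\Delta)\geq\beta^{v+1}\Bigr\}.
\end{equation*}
Let $g_j^v=\gcd\Lambda_j^v$, with $\gcd\emptyset=\infty$. A shift within $I$ by an element of $\Lambda_j^v$ changes $G_j$ by at most $\beta$ in $\|\cdot\|_1$.

\smallskip
\emph{Step 1.} A set of times in $I$ with $\psi_j\geq\varepsilon$ and no difference in $\Lambda_j^0$ has fewer than $4n$ elements. Otherwise $n$ of them lie within distance $\ell/4$ of one another. The path visits $j$ at any two given times among these with probability less than $\beta$. Bonferroni's inequality would give $1\geq n\varepsilon-n^2\beta$, which is false.

\smallskip
\emph{Step 2.} If $m$ is heavy for $j$, $g_j^v<\infty$, $m'\in I$ and $m'\equiv m\pmod{g_j^v}$, then
\begin{equation}
\label{eq:period}
\|G_j(m')-G_j(m)\|_1\leq\varepsilon.
\end{equation}
Join two times of $I$ when their difference lies in $\Lambda_j^v$, and label each time by its connected component. Every element of $\Lambda_j^v$ is a period of this labelling and is at most $\ell/2$. By \citet{FW65}, a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. Hence $m$ and $m'$ are connected. Consider a shortest route between them. Since $8n\beta\leq\varepsilon$, we have $\psi_j\geq\varepsilon$ during its first $8n$ steps. Alternate vertices of a shortest route are pairwise nonadjacent, so by Step 1 it has fewer than $8n$ steps. This proves \eqref{eq:period}.

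\smallskip
\emph{Step 3.} Put $w=\ell/(4Qn)$. Call $j$ \emph{active} if it has a heavy time and $g_j^0\leq w$. By Step 1, a state that is not active has at most $4n(\ell/w+1)$ heavy times. Collect all these times in $I_0$, so that $|I_0|\leq Cd^{10}$.

For active $j$, the class modulo $g_j^Q$ of a heavy time has $\psi_j\geq\varepsilon$ throughout, by \eqref{eq:period}. It splits into $g_j^0/g_j^Q$ nonempty classes modulo $g_j^0$, so Step 1 gives $g_j^0/g_j^Q<4n$. The chain of divisors $g_j^0,\ldots,g_j^Q$ thus changes at most $\log_2(4n)$ times. Hence, for some $v<Q$, at most $d\log_2(4n)/Q$ active states have $g_j^{v+1}\neq g_j^v$. Let these form $D_2$, let the other active states form $D_1$, and set $g_j=g_j^v$. This proves (b).

Let $\mathcal A_j$ consist of the classes modulo $g_j$ that contain a heavy time. There are fewer than $4n$ of them, by Step 1. Put $F_{j,A}=G_j(m_A)$ for a heavy time $m_A\in A$. In (a), a state contributes at most $\varepsilon$ if $m$ belongs to one of its classes, and $\psi_j(m)<2\varepsilon$ otherwise. This proves (a).

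\smallskip
\emph{Step 4.} Suppose that (c) fails for $S$. Each term is at least $2\varepsilon=8/n$, so we can select at most $n$ pairs $(j,A)$ with $j\in S$ and $\sum\EE F_{j,A}\geq8$. Take $n$ consecutive windows of $\lfloor w\rfloor$ points in $I$. In each window choose, for each selected pair, one node $(j,m)$ with $m\in A$, and label it by the pair. By \eqref{eq:period}, this node is visited with probability at least $\EE F_{j,A}/2$. The path therefore visits, on average, at least $4n$ of the at most $n^2$ chosen nodes.

List the labels of the visited nodes chronologically. Equal neighbouring labels come from different windows, which happens at most $n-1$ times. If no label reappears after a different one, the label also changes at most $n-1$ times, and the list has fewer than $2n$ entries. A reappearance thus has probability at least $2/n$. There are at most $n^6$ triples of chosen nodes. Consequently, some triple $(i,t)$, $(j,t+\Delta)$, $(i,t+\Delta+\Delta')$, whose first two labels differ, is visited with probability at least $\beta$. The Markov property gives
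\begin{equation*}
h_{ij}(\Delta)h_{ji}(\Delta')\geq\beta,
\qquad
\Delta+\Delta'\leq nw=\ell/(4Q).
\end{equation*}
If $i=j$, then $\Delta\in\Lambda_i^0$ and the two labels coincide, a contradiction. If $i\neq j$, then for $x\in\Lambda_i^v\cup\{0\}$,
\begin{equation*}
u_j(\Delta'+x+\Delta)\geq h_{ji}(\Delta')u_i(x)h_{ij}(\Delta)\geq\beta^{v+2}.
\end{equation*}
Thus $\Delta'+x+\Delta\in\Lambda_j^{v+1}$ for all these $x$, and $g_j^{v+1}$ divides $g_i^v$. By symmetry, $g_i^{v+1}$ divides $g_j^v$. Since $i,j\in D_1$, we obtain $g_i=g_j$, again a contradiction.
\end{proof}

\subsection{Counting the phases}

\begin{theorem}
\label{thm:many}
If $d>k_M$, then $\EE\|\widetilde r-r\|_\infty\leq C\sqrt{\kappa/L}$ for every $L$ and every failure chain.
\end{theorem}

\begin{proof}
If $d>k_M^{3/2}$, then $\kappa\geq c\log M$ and \eqref{eq:union} suffices. If $L<k_M$, the bound is trivial. Assume therefore that $d\leq k_M^{3/2}$ and $L\geq k_M$. Then
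\begin{equation}
\label{eq:slack}
\sqrt d\log^2d\leq Ck_M,
\qquad
\log M\leq Ck_M\log d.
\end{equation}
In each interval of Proposition~\ref{prop:periodic}, put $F(m)=G(m)$ for $m\in I_0$, and otherwise
\begin{equation*}
F(m)=\min\Bigl\{1,\ \sum_j\sum_{A\in\mathcal A_j}\ind_A(m)F_{j,A}\Bigr\}.
\end{equation*}

The remainder $Y_m=G(m)-F(m)$ satisfies $|Y_m|\leq1$ and $\EE Y_m^2\leq2d^{-3}$. Hence $\log\EE e^{\pm\lambda(Y_m-\EE Y_m)}\leq\lambda^2e^\lambda d^{-3}$ for $\lambda>0$. With $\lambda=\sqrt{k_M/L}\,\log d\leq\log d$, the exponential maximal inequality gives
\begin{equation}
\label{eq:remainder}
\EE\max_m|(\PP_L-\PP)Y_m|
\leq\frac{\log(2M+2)}{\lambda L}+\frac{\lambda e^\lambda}{d^3}
\leq C\sqrt{k_M/L}.
\end{equation}

Fix $I$. We bound the covering number $\mathcal N(\delta)$ of $\mathcal F_I=\{F(m):m\in I\setminus I_0\}$ in $L^2(\PP_L)$. For a modulus $g$ shared by exactly $d_g\geq1$ states of $D_1$, put
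\begin{equation*}
W_g=\frac1{d_g}\sum_{j\in D_1:\,g_j=g}\ \sum_{A\in\mathcal A_j}\PP_LF_{j,A},
\qquad
W=\sum_gW_g.
\end{equation*}
Averaging (c) over the choice of one state for each modulus gives $\EE W\leq8$.

Call $(j,A)$ \emph{significant} if $\PP_LF_{j,A}\geq\delta^2/(2d)$. A time belongs to at most $d$ pairs. If $m$ and $m'$ belong to the same significant pairs, then $\PP_L|F(m)-F(m')|\leq\delta^2$, so their $L^2(\PP_L)$ distance is at most $\delta$. It is thus enough to count membership patterns. By (b) and \eqref{eq:slack}, the states of $D_2$ produce at most $(16d^4)^{|D_2|}\leq e^{Ck_M}$ patterns.

Let $\Pi(m)$ be the set of significant pairs with $j\in D_1$ and $m\in A$. Choose a minimal subset $\Sigma\subset\Pi(m)$ such that the least common multiple of its moduli either equals that of $\Pi(m)$ or exceeds $M$. Two times with the same $\Sigma$ are congruent modulo this number. They are therefore equal or have the same $\Pi$, so $\Sigma$ determines $\Pi(m)$.

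By minimality, each modulus in $\Sigma$ is divisible by a prime power that divides none of the others. The moduli are distinct, and so are the corresponding primes. Removing one element leaves a least common multiple that is at most $M$ and has at least $|\Sigma|-1$ distinct prime factors. Hence $|\Sigma|!\leq M$, that is, $|\Sigma|\leq k_M$.

At most $2d\delta^{-2}d_gW_g$ significant pairs from $D_1$ have modulus $g$. By the arithmetic--geometric mean inequality and $\sum_gd_g\leq d$, the number of possible sets $\Sigma$ of size $k\geq1$ is at most
\begin{equation*}
\Bigl(\frac{2d}{\delta^2}\Bigr)^k\Bigl(\frac Wk\Bigr)^k\frac{d^k}{k!}
\leq\Bigl(\frac{e^2y}{k^2}\Bigr)^k,
\qquad
y=\frac{(1+W)d^2}{\delta^2}.
\end{equation*}
The right side increases for $k\leq\sqrt y$, and $k_M\leq\sqrt y$. Summing over $k\leq k_M$ gives
\begin{equation*}
\log\{2\mathcal N(\delta)\}\leq Ck_M\bigl\{1+\log(d/k_M)+\log(1+W)+\log(1/\delta)\bigr\}.
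\end{equation*}
By \eqref{eq:Dudley} and Jensen's inequality, $e(\mathcal F_I)\leq C\sqrt{\kappa/L}$. By \eqref{eq:slack}, there are at most $e^{Ck_M}$ intervals and exceptional times in all. The theorem follows from \eqref{eq:union} and \eqref{eq:remainder}.
\end{proof}

\section{Minimax rate and simultaneous inference}
\label{S:inference}

The three bounds cover all values of the parameters. We combine them and then compare the result with the fixed-horizon Gaussian theory.

\begin{theorem}
\label{thm:main}
Let $\kappa$ be given by \eqref{eq:kappa}. For all $L\geq1$, $M\geq2$ and $d\geq1$,
\begin{equation*}
c\min\Bigl\{1,\sqrt{\frac{\kappa(d,M)}{L}}\Bigr\}
\leq\mathcal R(L,M,d)\leq
C\min\Bigl\{1,\sqrt{\frac{\kappa(d,M)}{L}}\Bigr\}.
\end{equation*}
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}. The zero estimator has risk at most one. If $d\leq k_M$, then $\kappa\geq d\log2$ and Theorem~\ref{thm:few} applies. Otherwise use Theorem~\ref{thm:many}.
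\end{proof}

Thus, when $M$ and $d$ vary with $L$, the DTIHT sequence can be estimated consistently in the maximum norm, uniformly over $\mathcal S_d$, if and only if $\kappa/L\to0$.

\begin{corollary}
\label{cor:envelope}
Let $0<\gamma\leq1/4$. There is an envelope of constant half-width $C\rho\sqrt{\log(1/\gamma)}$ with simultaneous coverage at least $1-\gamma$ throughout $\mathcal S_d$. For every envelope with this coverage, there is a system in $\mathcal S_d$ under which its maximal half-width is at least $c\rho$ with probability at least $1/12$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:few} and~\ref{thm:many} show that $C\sqrt\kappa$ is attainable. Use Lemma~\ref{lem:boost} with $p=1$, or the envelope $[0,1]$ if $\rho=1$. For the converse, apply Theorem~\ref{thm:lower} to the centre of the envelope.
\end{proof}

Fix now $M$ and a system in which every state--age pair represented at horizon $M$ has positive exposure. \citet[Theorem~5]{THV26} show that the plug-in error, multiplied by $\sqrt L$, converges to a centred Gaussian vector $\mathcal Z^r_M$. By their Section~4.2, its covariance is the information bound in the regular finite-dimensional model with the true support.

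\begin{corollary}
\label{cor:gaussian}
For every such system in $\mathcal S_d$, $\ \EE\|\mathcal Z^r_M\|_\infty\leq C\sqrt{\kappa(d,M)}\leq C\sqrt d$.
\end{corollary}

\begin{proof}
Every law in the fixed-support model comes from a system in $\mathcal S_d$. The local asymptotic minimax theorem \citep[Theorem~8.11]{vdV98} bounds the limiting maximal risk of any estimator sequence from below by the risk of the efficient Gaussian limit, for every bowl-shaped loss. With the maximum norm it gives $\EE\|\mathcal Z^r_M\|_\infty\leq\sup_L\sqrt L\,\mathcal R(L,M,d)$.
\end{proof}

\begin{myrem}
By Corollary~\ref{cor:gaussian}, at a fixed confidence level the constant-width Gaussian envelope around the plug-in estimator has width at most of order $\sqrt{\kappa/L}$, however small the positive exposures are. The studentized envelope of \citet{THV26} need not have this property. Take two states and start in the operational one. Let the operating time equal $1$ with probability $1/2$ and be uniform on $\{2,\ldots,M+1\}$ otherwise, and let the repair time be $M-1$. The plug-in DTIHT is then a vector of multinomial frequencies. Its coordinates are negatively correlated, so Slepian's inequality makes the limiting critical value at least $c\sqrt{\log M}$ for $\gamma\leq1/4$. At $m=1$ the width is therefore of order $\sqrt{\log M/L}$, although $d=1$. The studentized envelope remains narrower at the ordinates with small variance.
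\end{myrem}

\section{Conclusion}
\label{S:conclusion}

For completely observed homogeneous semi-Markov systems, estimating the whole DTIHT sequence to a small accuracy $\varepsilon$ requires, in the worst case, of order $\kappa(d,M)/\varepsilon^2$ trajectories, and this number suffices. Neither the number of operational states nor the exposure of individual rows enters the rate. The horizon matters only when it is too short for about $d$ coprime cycles to display all their combinations of phases.

The constants have not been optimized, and no computational efficiency is claimed for either estimator. Corollary~\ref{cor:gaussian} concerns the fixed-horizon limit of the plug-in estimator, not its finite-sample risk. Availability and hidden semi-Markov models are not covered, because the proofs use the fact that each failure is an observed renewal epoch.

\end{document}
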